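# How much can a linear surrogate delay an evolutionary algorithm with fixed mutation strength?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Runtime lower bound; Surrogate-assisted evolutionary algorithm; Linear interpolation; Escape time; Persistence probability

## Abstract

Chen, Xie and Zou studied a (1+1) evolutionary algorithm that screens candidates with the linear interpolant of its last $n+1$ improvements and evaluates a rejected candidate with probability $p$. They showed that the effect on one step can have either sign. This paper proves that the net effect is harmful in two settings, when $0<p<1$ and the mutation strength $\sigma$ is constant during the run. On the one-dimensional quadratic, the expected time to reach a shrinking target is multiplied asymptotically by $(1+p)^2/(4p)$. In any dimension, at a nondegenerate local minimum of a $C^2$ function with a unique, regular nearest exit, the expected escape time is multiplied, as $\sigma\to0$, by a constant $K_n(p)>1$ that does not depend on the function. As $p\to0$, $K_1(p)=\Theta(p^{-1/2})$ and $\lim_{n\to\infty}K_n(p)=p^{-1+o(1)}$. The last exponent is that of a surrogate which is always wrong, although in the limit the model is right with probability one half.

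## 1. Introduction

Surrogate-assisted evolutionary algorithms (SAEAs) use cheap models to decide which candidates deserve an expensive evaluation [9]. Most of their theory treats the quality of the model as an assumption. The model error is represented by Gaussian noise in [10,15], a correlation with the objective is assumed in [1], and the runtime bounds in [16] use models of prescribed accuracy. Experiments with independent prediction errors suggest that screening with accuracy one half performs about as well as no screening [8].

Chen, Xie and Zou [4] considered a model that the algorithm actually learns. For the one-dimensional quadratic and Rastrigin functions, they estimated its effect on one evaluation and identified a favorable and an unfavorable position of the archive. They recommended a small $p$ if the unfavorable position can be avoided. Their estimates leave open how much time is spent in each position, and hence whether any acceleration survives over many steps.

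This paper answers that question for exploitation on their quadratic problem, and for escape from a nondegenerate local minimum with regular exits in every dimension. The mutation strength is constant during each run, and the escape results concern the limit $\sigma\to0$. In both settings no asymptotic acceleration is possible, and the delay can be made arbitrarily large by decreasing $p$. To our knowledge, no escape-time law for a learned surrogate was previously known.

The cause is that the model changes only after an improvement, and improvements become rare. Related aging effects are known for record dynamics [14], trap models [3] and slowly switching Markov chains [6]. We use coupling from the past [11] and a comparison with a quadratic limit, an approach applied to adaptive evolution strategies in [7]. In high dimension the errors turn out to have long memory. That long memory can produce subexponential persistence is known for Gaussian processes [5], but our sign process needs a separate argument.

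Section 2 describes the algorithms, Section 3 compares them, and Section 4 concludes.

## 2. The algorithms

### 2.1. The interpolating linear model

Consider the minimization of $f:\mathbb R^n\to\mathbb R$. The archive $\mathcal A$ consists of $n+1$ affinely independent points with distinct function values. Its best member is the current individual $x$. The model
$$f_A(y)=a\cdot y+b$$
is the affine function that agrees with $f$ on $\mathcal A$. In particular, $f_A(x)=f(x)$ and $a\ne0$.

### 2.2. The (1+1)SAEA and the (1+1)EA

Fix $\sigma>0$ and $p\in(0,1]$.

**Algorithm 1.** The (1+1)SAEA of [4]. Repeat:

1. Draw $y\sim N(x,\sigma^2I)$.
2. If $f_A(y)<f(x)$, evaluate $f(y)$. Otherwise, evaluate it with probability $p$.
3. If $y$ was evaluated and $f(y)<f(x)$, replace the worst member of $\mathcal A$ by $y$, set $x=y$, and rebuild $f_A$.

**Algorithm 2.** The (1+1)EA, which is Algorithm 1 with $p=1$.

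Only evaluations of $f$ are counted, and superscripts $(1),(2)$ refer to the two algorithms. Put
$$\delta=\frac{1-p}{1+p},\qquad\text{so that}\qquad\frac{1-\delta}{1+\delta}=p,\quad 1-\delta^2=\frac{4p}{(1+p)^2}.$$
Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$. A half-space through $x$ has mutation probability $1/2$, so the next evaluated candidate has density
$$w(y)\varphi_\sigma(y-x),\qquad w(y)=1-\delta\operatorname{sgn}\big(a\cdot(y-x)\big).\tag{1}$$
Below, $c$ and $C$ are positive constants that may change from line to line.

## 3. Comparison of the two algorithms over many steps

### 3.1. Comparison of the exploitation ability

Let $n=1$ and $f(x)=x^2$. Fix an initial archive with $0<|x_0|<|x_{-1}|$, and let $T_\varepsilon$ be the number of evaluations until $|x|\le\varepsilon$.

**Theorem 1.** *For fixed $\sigma>0$ and $p\in(0,1]$, as $\varepsilon\to0$, we have $\mathbf ET^{(2)}_\varepsilon=\Omega(1/\varepsilon)$ and*
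$$\mathbf ET_\varepsilon^{(1)}=\frac{(1+p)^2}{4p}\,\mathbf ET_\varepsilon^{(2)}+O(1).$$

**Proof.** Each candidate hits $[-\varepsilon,\varepsilon]$ with probability $O(\varepsilon)$, which gives the first claim.

Let $x_1,x_2,\dots$ be the successive improvements. At $x_k$ the slope of the model is $x_k+x_{k-1}$, which has the sign of $x_{k-1}$. On the whole improving interval, $w$ therefore equals $1+\delta s_k$, where $s_k=\operatorname{sgn}(x_kx_{k-1})$. It follows that the law of $(x_k)$ does not depend on $p$.

Let $q(x)$ be the success probability of Algorithm 2. It is even, and $q(x)\ge c|x|$ for $|x|\le|x_0|$. Since $(1+\delta s_k)^{-1}=(1-\delta s_k)/(1-\delta^2)$,
$$(1-\delta^2)\,\mathbf ET^{(1)}_\varepsilon=\mathbf ET^{(2)}_\varepsilon-\delta\sum_{k\ge0}\mathbf E\frac{s_k\mathbf 1\{|x_k|>\varepsilon\}}{q(x_k)}.$$
For $k\ge1$, the mean of $s_k$ given $x_{k-1}$ and $|x_k|$ is $\tanh(|x_kx_{k-1}|/\sigma^2)$. Thus the $k$th term lies between $0$ and $C\,\mathbf E|x_{k-1}|$. The conditional density of $x_k/|x_{k-1}|$ on $(-1,1)$ is bounded below by a positive constant, so $\mathbf E|x_k|$ decreases geometrically. The sum is therefore bounded uniformly in $\varepsilon$. □

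The two archive positions in [4] become equally frequent, but the unfavorable one lasts $1/p$ times as long. Hence $p=1$ is asymptotically the best choice on this problem.

### 3.2. Comparison of the exploration ability

**Definition 1.** Let $f\in C^2(\mathbb R^n)$. A *trap* is a compact connected component $D$ of a set $\{f\le h\}$ with two properties.

1. $D$ contains exactly one critical point $z$, with $f(z)<h$ and positive definite Hessian $H$.
2. The set $\Gamma=\{y\notin D:f(y)\le f(z)\}$ is nonempty, and $\nabla f\neq0$ at the points of $\Gamma$ nearest to $z$.

These nearest points are the *exits*. The *escape time* $T$ is the number of evaluations until $x\notin D$.

For example, take Rastrigin's function $\sum_i g(x_i)$, where $g(s)=s^2-10\cos2\pi s+10$. Let $z_1$ be the local minimizer of $g$ near $1$. Then $\{g\le g(z_1)\}=\{\pm z_1\}\cup[-s_1,s_1]$, with $s_1\approx0.07$. So in every dimension $(z_1,0,\dots,0)$ lies in a trap with the single exit $(s_1,0,\dots,0)$.

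We first construct the process that describes the bottom of a trap. Let $\Pi$ be a unit-intensity Poisson process of points
$$(t,y,\omega)\in(0,\infty)\times\mathbb R^n\times(0,1+\delta).$$
Keep an archive and a model for the objective $|y|^2$. A point of $\Pi$ is accepted into the archive at time $t$ if $|y|<|x|$ and $\omega<w(y)$.

Call a point a *record* if $|y|$ is smaller than for all earlier points, and *safe* if $\omega<1-\delta$. Record times form a Poisson process of intensity $dt/t$ [12], and records are independently safe with probability $p$. Hence *blocks* of $n+1$ consecutive safe records occur arbitrarily close to time $0$.

If the first record of a block improves on the current point, then the archive at the end of the block consists exactly of that block. Runs started from different blocks thus agree after the later block. Together they define the *limit process* on $(0,\infty)$. Its law is invariant under orthogonal maps and under the scalings $(t,y)\mapsto(s^{-n}t,sy)$, since these preserve the law of $\Pi$ and commute with the construction.

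Let $a(t)$ be its model gradient. For a fixed unit vector $\theta$, put
$$\chi(t)=-\operatorname{sgn}(a(t)\cdot\theta),\qquad M(t)=\frac1t\int_0^t\chi(s)\,ds,\qquad M_n=M(1).$$
The law of $M(t)$ is symmetric and depends only on $n$ and $p$.

**Theorem 2.** *Fix a trap $D$, a value $p\in(0,1]$, and an initial archive whose best member lies in $D\setminus\{z\}$. Let $\lambda=\int_{\{f<f(z)\}}\varphi_\sigma(y-z)\,dy$. The following hold as $\sigma\to0$, for every $t>0$.*

*(a) $\mathbf P(\lambda T^{(2)}>t)\to e^{-t}$ and $\lambda\mathbf ET^{(2)}\to1$, whereas*
$$\liminf\mathbf P(\lambda T^{(1)}>t)\ge e^{-t},\qquad\liminf\frac{\mathbf ET^{(1)}}{\mathbf ET^{(2)}}\ge1.$$

*(b) If $D$ has a single exit, then*
$$\mathbf P(\lambda T^{(1)}>t)\to\mathbf Ee^{-t(1+\delta M_n)},\qquad\frac{\mathbf ET^{(1)}}{\mathbf ET^{(2)}}\to K_n(p):=\mathbf E\frac1{1-\delta^2M_n^2},\tag{2}$$
*and*
$$1+\frac{p\delta^2}{16}\le K_n(p)\le\frac{(1+p)^2}{4p}.\tag{3}$$

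**Proof.** Let evaluations occur at the times of a rate-one Poisson clock, and let $\tau$ be the time of escape. Then $\mathbf ET=\mathbf E\tau=\mathbf E(T-\tau)^2$. Since $\lambda\to0$, it suffices to treat $\tau$.

Generate the run from a Poisson process of points $(t,y,\omega)$ with intensity $\varphi_\sigma(0)$, evaluating $y$ when
$$\omega<w(y)e^{-|y-x|^2/(2\sigma^2)}.\tag{4}$$
This reproduces (1). Define the *confined run* by ignoring all points outside $D$. Those points are independent of the confined run, so
$$\mathbf P(\tau>t)=\mathbf E\exp\Big(-\int_0^tR(s)\,ds\Big),\qquad R=\int_{\{f<f(x)\}\setminus D}w(y)\varphi_\sigma(y-x)\,dy,\tag{5}$$
where $x$ and $w$ belong to the confined run.

*1. The descent is negligible.* Let $\tau_0$ be the first time at which $f(x)-f(z)\le\sigma^{2n+4}$. On $D$, both $f-f(z)$ and $|\nabla f|^2$ are comparable to $|\cdot-z|^2$. Before $\tau_0$, there is therefore a ball of radius $c\sigma^{n+2}$, within distance $O(\sigma^{n+2})$ of $x$, on which $f\le f(x)-c\sigma^{2n+4}$. By (1), it is hit at rate at least $c\sigma^{n(n+1)}$. Thus $\mathbf E\tau_0$ is bounded by a polynomial in $1/\sigma$.

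Since $\nabla f\ne0$ on $\partial D$, the set $D$ has positive distance from the rest of $\{f\le h\}$. Hence $R$ and $\lambda$ are at most $Ce^{-c/\sigma^2}$. Both $\lambda\tau_0$ and $\int_0^{\tau_0}R$ tend to zero in mean.

*2. The escape rate after the descent.* Let $\rho=\operatorname{dist}(z,\Gamma)$. The set $\{f<f(z)\}$ contains a ball of radius $\sigma^2$ within distance $3\sigma^2$ of an exit, so
$$\lambda\ge c\sigma^ne^{-\rho^2/(2\sigma^2)}.$$
Choose a compact neighborhood $U$ of the exits, disjoint from $D$, on which $\nabla f\ne0$. After $\tau_0$ we have $|x-z|=O(\sigma^{n+2})$, and three estimates hold uniformly.

- By compactness, the improving points outside $D\cup U$ are at distance at least $\rho+c$ from $x$ and $z$. They contribute $o(\lambda)$.
- On $U$, $\varphi_\sigma(y-x)/\varphi_\sigma(y-z)\to1$.
- The layer $U\cap\{f(z)\le f<f(x)\}$ has volume $O(\sigma^{2n+4})$ and lies within $O(\sigma^{2n+4})$ of $\Gamma$. It contributes $O(\sigma^{n+4}e^{-\rho^2/(2\sigma^2)})=o(\lambda)$.

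Consequently,
$$R/\lambda=\int w\,d\nu_\sigma+o(1),\tag{6}$$
where $\nu_\sigma$ is $N(z,\sigma^2I)$ conditioned on $\{f<f(z)\}$. As $U$ can be arbitrarily small, every sequence $\sigma\to0$ has a subsequence along which $\nu_\sigma$ converges to a probability measure $\nu$ on the exits. We work along such a subsequence.

*3. The direction of the model.* Multiply time by $\lambda$, and write positions as $z+\kappa H^{-1/2}y$, where $\varphi_\sigma(0)\kappa^n(\det H)^{-1/2}=\lambda$. Then $\kappa\to0$, and the driving process has unit intensity. We may thus use the same $\Pi$ for all $\sigma$. The rescaled objective
$$2\kappa^{-2}\big(f(z+\kappa H^{-1/2}y)-f(z)\big)$$
converges locally uniformly to $|y|^2$, and is at least $c|y|^2$ on the rescaled trap.

Fix $s>0$ and choose a block of $\Pi$ completed before $s$. With probability tending to one, it starts after $\lambda\tau_0$. From then on, the exponential factor in (4) tends to one for improving points of $D$.

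Just before the block, the current point is either an earlier point of $\Pi$ or the initial point, whose rescaled norm diverges. So for small $\sigma$ the confined run accepts the first record of the block. Only finitely many further points can affect it up to time $s$, and almost surely each decision of the limit process is made by strict inequalities. With probability tending to one, the two archives therefore agree from the end of the block until $s$.

In the original coordinates, the direction of the model gradient converges in probability to that of $H^{1/2}a(s)$. By orthogonal invariance, the hyperplane through $z$ with this normal almost surely has $\nu$-measure zero. Hence (6) gives, in probability,
$$\frac{R(s/\lambda)}\lambda\to1+\delta\bar\chi(s),\qquad\bar\chi(s)=-\int\operatorname{sgn}\big(a(s)\cdot H^{1/2}(y-z)\big)\,\nu(dy).$$

*4. The limit law.* Put $\bar M=\int_0^1\bar\chi$. Its law is symmetric, by invariance under $y\mapsto-y$. Formula (5), bounded convergence and scale invariance yield
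$$\mathbf P(\lambda\tau>t)\to\mathbf Ee^{-t(1+\delta\bar M)}=e^{-t}\,\mathbf E\cosh(\delta t\bar M)\ge e^{-t}.$$
For small $\sigma$, (6) also gives
$$\mathbf P(\lambda\tau>t)\le\mathbf P(\lambda\tau_0>t/2)+e^{-(1-\delta)t/4}.$$
The first term has integral $2\lambda\mathbf E\tau_0\to0$, so the means converge as well. Taking $\delta=0$ covers Algorithm 2. This proves (a). With a single exit, $\bar M$ has the law of $M_n$, which proves (2).

The upper bound in (3) follows from $|M_n|\le1$. For the lower bound, consider the safe points before time $1/4$ together with all points in $[1/4,1]$. The best of these is of the first kind with probability $p/(p+3)\ge p/4$. The current point is always at least as good as every earlier safe point. On this event $\chi$ is therefore constant on $[1/4,1]$, and $|M_n|\ge1/2$. Thus $K_n(p)\ge1+\delta^2\mathbf EM_n^2\ge1+p\delta^2/16$. □

Formula (2) shows why accuracy alone does not determine the effect of a model. Fair predictions drawn afresh at every evaluation correspond to $M=0$ and cause no delay. The learned model is also right with probability one half, yet it delays escape for every $p<1$. A model that is always wrong corresponds to $M=-1$ and to the factor $(1+p)/(2p)$.

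### 3.3. The size of the delay

Let $y_k$, $k\in\mathbb Z$, be the accepted points of the limit process and $t_k$ their times. Write $a_k$ and $\chi_k$ for the values of $a$ and $\chi$ during *stage* $k$, the interval $[t_k,t_{k+1})$. Let $B_k$ be the centered ball of radius $r_k=|y_k|$. Denote its volume by $v_k$ and the average of $w$ over it by $W_k$. Put $Z_k=\log(v_k/v_{k+1})$.

The points $\log t_k$ form a stationary point process. Its intensity is at most $1/p$, since safe points bound the mean current volume at time $t$ by $1/((1-\delta)t)$. Let $\mathbf P^0$ be its Palm law, under which $t_0=1$. We use two standard facts [2, Chapter 1]. Under $\mathbf P^0$, scale-invariant quantities form stationary sequences in $k$. Moreover, for bounded measurable $g$,
$$\mathbf Eg(M_n)=\frac{\mathbf E^0\int_{t_0}^{t_1}g(M(t))\,dt/t}{\mathbf E^0\log(t_1/t_0)}.\tag{7}$$

By the strong Markov property, under $\mathbf P^0$ the conditional density of $y_{k+1}$ is $w/(W_kv_k)$ on $B_k$. In particular,
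$$\text{this density lies between }p\text{ and }1/p\text{ times the uniform density on }B_k.\tag{8}$$
Also,
$$t_{k+1}-t_k=X_k/(W_kv_k),\tag{9}$$
where the $X_k$ are independent standard exponentials, independent of $(y_k)$.

**Theorem 3.** *For $0<p\le1$,*
$$\frac1{32\sqrt p}\le K_1(p)\le\frac4{\sqrt p}.$$

**Proof.** As in Theorem 1, $w$ is constant on $B_k$. So $y_{k+1}$ is uniform there, and $W_k=1+\delta\chi_k\chi_{k+1}$. In the limit process, the volumes therefore form a Poisson process of intensity $dv/v$, with independent fair signs $\chi_k$. The *flips*, or stages with $\chi_{k+1}\ne\chi_k$, have intensity $dv/(2v)$.

By (2), $K_1$ is the mean lifetime of the process killed at rate $1+\delta\chi(t)$. If $P_-$ is the probability of being killed while $\chi=-1$, then
$$K_1=\frac{1-P_-}{1+\delta}+\frac{P_-}{1-\delta}.\tag{10}$$
By (9), a stage of volume $v$, once reached, kills with the following probability.

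| $(\chi_k,\chi_{k+1})$ | $(+,-)$ | $(+,+)$ or $(-,+)$ | $(-,-)$ |
|---|---|---|---|
| Probability | $1/(1+pv)$ | $1/(1+v)$ | $p/(p+v)$ |

Each run of negative signs follows a stage of type $(+,-)$. The volumes $A$ of such stages have intensity $dA/(4A)$. The run reaches volume $v<A$ if there is no flip in $(v,A)$, which has probability $\sqrt{v/A}$. Therefore
$$P_-\le\int_0^\infty\frac{pA}{1+pA}\int_0^A\sqrt{\frac vA}\,\frac{dv}{v(1+v)}\,\frac{dA}{4A}\le\frac{\pi^2}4\sqrt p.$$

Conversely, let $A\ge1/p$. All stages of larger volume are survived with probability at least
$$\exp\Big(-\int_A^\infty\frac{dv}{v(1+pv)}\Big)=\frac{pA}{1+pA}\ge\frac12.$$
The stage at $A$ is also survived with probability at least $1/2$. With probability $A^{-1/2}$ the next flip has volume below $1$, and then the negative run kills with probability at least $1/2$. Thus
$$P_-\ge\int_{1/p}^\infty\frac{1}{8\sqrt A}\,\frac{dA}{4A}=\frac{\sqrt p}{16}.$$
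Insert both bounds in (10) and use $p\le1-\delta\le2p$. □

In high dimension the signs are far from independent. To describe them, take independent standard Gaussian vectors $g_1,\dots,g_{2m},G,G'$ in $\mathbb R^{m+1}$. Let $u_k$ be a unit vector orthogonal to $g_{k+1},\dots,g_{k+m}$, and put
$$\chi_k^*=\operatorname{sgn}\big((u_k\cdot G)(u_k\cdot G')\big),\qquad0\le k\le m.\tag{11}$$
The next lemma shows in particular that these laws are the marginals of a stationary sequence.

**Lemma 1.** *Fix $p\in(0,1]$ and $m$. Under $\mathbf P^0$, as $n\to\infty$, $W_0\to1$ in probability and $(\chi_k,Z_k)_{0\le k\le m}$ converges in law to $(\chi_k^*,Z_k^*)_{0\le k\le m}$. Here the $Z^*_k$ are independent standard exponentials, independent of $\chi^*$.*

**Proof.** Constants may depend on $p$ but not on $n$. For $\beta=(a,b,\gamma)\in\mathbb R^n\times\mathbb R\times\mathbb R$, define
$$\xi_j(\beta)=a\cdot y_j+b-\gamma r_j^2,\qquad\|\beta\|_r^2=\frac{r^2|a|^2}n+b^2+r^4\gamma^2.$$
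In the corresponding orthonormal coordinates, $\xi_j=(\sqrt n\,y_j/r,\,1,\,-r_j^2/r^2)$.

For $0\le k-i\le n$, let $V(i,k)$ be the common kernel of $\xi_i,\dots,\xi_k$. It has dimension $n+1-(k-i)$. The line $V(k-n,k)$ is spanned by $(a_k,b_k,1)$, where $b_k$ is the intercept of the $k$th model.

We regard $b$ and $\gamma$ as linear functionals. Write $|\psi|_V$ and $\angle_V$ for norms of, and angles between, functionals restricted to $V$. Then
$$|\psi|^2_{V\cap\ker\xi}=|\psi|_V^2\sin^2\angle_V(\psi,\xi).\tag{12}$$

*1. The coordinates $b$ and $\gamma$ become negligible.* We claim that if $V=V(i,k)$ has fixed dimension $d_0$ and $r=r_k$, then
$$|b|_V+|r^2\gamma|_V\to0\quad\text{in probability}.\tag{13}$$
Shift to $i=0$, scale to $r_0=1$, and put $\ell=\lfloor n/4\rfloor$. By (8), each $Z_j$ has conditional mean in $[p,1/p]$ and conditional second moment at most $2/p$. By Chebyshev's inequality, with probability tending to one,
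$$r_n\ge c,\qquad r_\ell^2-r_{2\ell}^2\ge c.$$
It therefore suffices to prove (13) with $r=1$.

Let $I=\{1,\dots,\ell\}$ and $I'=\{2\ell+1,\dots,3\ell\}$, and let $S,S'$ be the sums of $y_j$ over these sets. By (8), the conditional mean of each $y_j$ has length at most $1/(p\sqrt n)$. Induction on the number of terms bounds the $L^2$ norms of $S$ and $S'$ by $\ell/(p\sqrt n)+\sqrt\ell=O(\sqrt n)$. Summing the equations $\xi_j(\beta)=0$ gives
$$\gamma\Big(\sum_Ir_j^2-\sum_{I'}r_j^2\Big)=a\cdot(S-S'),\qquad\ell b=\gamma\sum_Ir_j^2-a\cdot S.$$
Hence $|b|+|\gamma|\le Q|a|/\sqrt n$ on $V(0,3\ell)$, where $Q$ is determined by $y_0,\dots,y_{3\ell}$ and is bounded in probability. Every unit vector of this space has $|a|/\sqrt n\ge1/(1+Q)$.

Fix $d_1>d_0$, and consider the step at which a new functional $\xi$ lowers the dimension of the current space $V'$ from $d$ to $d-1$, for $d_0<d\le d_1$. Let $\psi\in\{b,\gamma\}$, and let $\beta$ be a unit vector of $V'$ maximizing $\psi$. Then
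$$\cos^2\angle_{V'}(\psi,\xi)=\xi(\beta)^2/|\xi|_{V'}^2.$$
By (8), the denominator has conditional mean at most $Cd$. A coordinate of a uniform unit vector has density at most $C\sqrt n$. So, as long as $Q\le Q_0$ and the current radius is at least $c$, conditioning on the next radius and using (8) gives
$$\mathbf P^0(|\xi(\beta)|\le s\mid\text{past})\le C(1+Q_0)s+o(1).$$
Thus there is $\eta=\eta(p,Q_0)>0$ such that the squared cosine exceeds $\eta/d$ with conditional probability at least $1/2$.

Let $J_d$ indicate this event. By (12), $|\psi|_V^2\le\exp(-\eta\sum_dJ_d/d)$. Since $\sum1/d$ diverges and $\sum1/d^2$ converges, Chebyshev's inequality for martingales proves (13) on letting $n$, then $d_1$, then $Q_0$ tend to infinity.

For $d_0=1$, (13) gives $a_k\cdot y_k=r_k^2-b_k=o(r_k|a_k|/\sqrt n)$ in probability. The slab $\{|a_k\cdot y|\le|a_k\cdot y_k|\}$ therefore occupies a vanishing fraction of $B_k$. Outside it, $w(y)+w(-y)=2$. So $W_k\to1$, and the conditional law of the *unordered pair* $\{\pm y_{k+1}/r_k\}$ approaches that of a uniform point of the unit ball in total variation, in probability.

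*2. The oldest points are almost orthogonal to $\gamma$.* Put $\Phi(i,k)=-\log|r_k^2\gamma|^2_{V(i,k)}$, using $\|\cdot\|_{r_k}$. This quantity is scale invariant. Suppose $V=V(i,k)$ has dimension $d\ge8$, and define
$$F=-\log\sin^2\angle_V(\gamma,\xi_{k+1}),\qquad F'=\Phi(i,k+1)-\Phi(i+1,k+1)\ge0.$$
These measure the effects of adding the newest point and of removing the oldest one.

Let $\beta$ be the unit vector of $V$ maximizing $\gamma$, and let $V_0=V\cap\{b=\gamma=0\}$, of dimension $d'\ge d-2$. Since $-\log\sin^2\le\cot^2$,
$$F\le\xi_{k+1}(\beta)^2/|\xi_{k+1}|_{V_0}^2.$$
For a uniform point of $B_k$, the numerator has bounded second moment. The chi-square moment formula bounds the mean of $|\xi_{k+1}|_{V_0}^{-4}$ by $1/((d'-2)(d'-4))$. The Cauchy–Schwarz inequality and (8) give $\mathbf E^0F\le C/d$.

By (12), and accounting for the change of reference radius,
$$\Phi(i+1,k+1)-\Phi(i,k)\le F+4Z_k/n-F'.$$
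The two terms on the left have the same law, and their difference has an integrable upper bound. Truncating both terms and applying Fatou's lemma shows that the difference has nonnegative mean. Hence $\mathbf E^0F'\le C(1/d+1/n)$.

Now fix a large $L$ and let $V=V(m-n,-L)$, of dimension $L+m+1$, with $r=r_{-L}$. Call $\xi_{-n},\dots,\xi_{m-n-1}$ the *old* functionals, and let $O$ be the span of their restrictions to $V$. Summing the last estimate over these $m$ indices gives
$$\mathbf E^0\big[-\log\sin^2\angle_V(\gamma,O)\big]\le Cm(1/L+1/n).\tag{14}$$

*3. Identification of the limit.* By orthogonal invariance, we may replace $\theta$ by an independent standard Gaussian vector. For $0\le k\le m$, let $U_k\subset V$ be the common kernel of the old functionals with index at least $k-n$. The line $V(k-n,k)$ is cut out of $U_k$ by the *new* functionals $\xi_{-L+1},\dots,\xi_k$. For any nonzero $(a,b,\gamma)$ on this line,
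$$\chi_k=-\operatorname{sgn}\big(\gamma\,a\cdot\theta\big).$$
Changing the signs of the new functionals does not affect these lines.

Condition on the past at index $-L$. By Step 1, the new functionals, up to sign, and the functional $ra\cdot\theta/\sqrt n$ converge jointly to independent standard Gaussian functionals on $V$. Jointly with them, $Z_0,\dots,Z_m$ converge to independent standard exponentials.

We may substitute these limits when computing the signs. Indeed, the configurations of the flag $(U_k)$ and the direction of $\gamma$ with $\angle_V(\gamma,O)\ge\pi/4$ form a compact set, and at each of them the signs are almost surely continuous in all the data. By (14), the other configurations have probability $O(m/L)+o(1)$.

Next let $\gamma'$ be another independent standard Gaussian functional. As $L\to\infty$, it is almost orthogonal to $O$, as is $\gamma$ by (14). Rotate $\gamma'$, fixing $O$ pointwise, so that the components of $\gamma$ and $\gamma'$ orthogonal to $O$ point the same way. This does not change the law of the signs computed with $\gamma'$. The angle $\angle_{U_k}(\gamma,\gamma')$ now tends to zero in probability. The $k$th line is uniform in $U_k$, so $\gamma$ and $\gamma'$ have different signs on it with probability $\angle_{U_k}(\gamma,\gamma')/\pi$. We may thus replace $\gamma$ by an independent Gaussian functional, with an error vanishing as $L\to\infty$.

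By isotropy, the resulting law does not depend on the flag. So the old functionals may also be taken independent and Gaussian. Restricting everything to the $(m+1)$-dimensional common kernel of $\xi_{-L+1},\dots,\xi_0$ gives exactly (11). Let $n\to\infty$ and then $L\to\infty$. □

**Lemma 2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $m\ge0$,*
$$q_m:=\mathbf P(\chi_0^*=\dots=\chi_m^*=-1)\ge c_\varepsilon e^{-\varepsilon m}.$$

**Proof.** The hyperplanes $u_k^\perp$ divide $\mathbb R^{m+1}$ into cells. Let $\mu$ be the standard Gaussian measure. The event in question says that $G$ and $-G'$ lie in the same cell, so
$$q_m=\mathbf E\sum_{\text{cells }\mathcal C}\mu(\mathcal C)^2>0.\tag{15}$$
We show that some cell is large.

If $|k-l|=j\ge1$, then $u_k$ and $u_l$ share $m-j$ defining vectors. Given those vectors, they span independent uniform lines in a space of dimension $j+1$. Hence
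$$\mathbf P\big((u_k\cdot u_l)^2<\eta/j\big)\le C\sqrt\eta.$$
For each $k$, all lags $j\le m/2$ occur. Put $h_m=\sum_{j\le m/2}1/j$, and apply Markov's inequality to the sum of $1/j$ over the lags at which this event happens. It gives
$$s_k:=\sum_{l=0}^m(u_k\cdot u_l)^2\ge\eta h_m/2$$
with probability at least $1-2C\sqrt\eta$. Thus $s_k\to\infty$ in probability, uniformly in $k$.

Fix $\alpha>0$ and let $\zeta=\alpha\sum_lN_lu_l$, with new independent standard normal variables $N_l$. Then $\mathbf E|\zeta|^2=\alpha^2(m+1)$, while $\zeta\cdot u_k$ is conditionally normal with variance $\alpha^2s_k$. Since $G\cdot u_k$ is standard normal, the expected number of hyperplanes separating $\zeta$ from $\zeta+G$ is $o(m)$.

By Markov's inequality, with probability at least $1/2$ over $(u_k)$ and $\zeta$, we have $|\zeta|^2\le4\alpha^2(m+1)$ and the conditional expectation of this number is $o(m)$. On that event, $N(\zeta,I)$ gives mass at least $1/2$ to cells whose sign patterns differ from that of $\zeta$ in $o(m)$ places. There are $e^{o(m)}$ such patterns. So one cell $\mathcal C$ has $N(\zeta,I)$-measure at least $e^{-o(m)}$.

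The density of $N(\zeta,I)$ with respect to $\mu$ has second moment $e^{|\zeta|^2}$. By the Cauchy–Schwarz inequality, $\mu(\mathcal C)\ge e^{-|\zeta|^2-o(m)}$. Now (15) gives $q_m\ge e^{-8\alpha^2m-o(m)}$, and $\alpha$ is arbitrary. □

**Theorem 4.** *For each fixed $p\in(0,1]$, $M_n$ converges in law as $n\to\infty$ to a variable $M_\infty$ whose law does not depend on $p$. The limit $K_\infty(p)=\lim_nK_n(p)$ exists and satisfies*
$$K_\infty(p)\ge\frac{1+p}{2\sqrt p}.\tag{16}$$
*For every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of $p$, such that the limiting tail of the escape time satisfies*
$$\mathbf Ee^{-t(1+\delta M_\infty)}\ge c_\varepsilon t^{-\varepsilon},\qquad1\le t\le1/p.\tag{17}$$
*Consequently, $K_\infty(p)=p^{-1+o(1)}$ as $p\to0$.*

**Proof.** By (9), the quantities in (7) are determined by the signs $\chi_j$ and the scaled durations $X_jv_0/(W_jv_j)$, $j\le0$. By (8), the conditional mean of $v_{j+1}/v_j$ is at most $1-p/2$. The scaled durations with $j<-J$ therefore have total mean at most $C(1-p/2)^J$, uniformly in $n$. Also,
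$$t_1/t_0\le1+\frac{X_0e^{Z_{-1}}}{pX_{-1}},$$
so $\log(t_1/t_0)$ is bounded in $L^2$. Lemma 1 now permits passage to the limit in (7) for bounded continuous $g$.

The limiting durations are those of the case $p=1$, in which the $t_k$ are the record times. Hence
$$M_\infty=\sum_{k\ge0}P_k\chi^*_{-k}.$$
Here $P_0,P_1,\dots$ are the lengths, from right to left, of the intervals into which a Poisson process of intensity $dt/t$, independent of $\chi^*$, divides $(0,1)$. The function averaged in the definition of $K_n$ is bounded and continuous, so $K_n(p)$ converges.

In (11), $G$ and $G'$ are conditionally independent and identically distributed. Every mixed moment of $\chi^*$ is thus the expectation of a square, and is nonnegative. It follows that each even moment of $M_\infty$ is at least that of the variable $M'$ formed with independent fair signs. By the stick-breaking theorem [13], $(1+M')/2$ has the $\mathrm{Beta}(1/2,1/2)$ distribution. Expanding in powers of $\delta^2$ gives
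$$K_\infty(p)\ge\mathbf E\frac1{1-\delta^2M'^2}=\frac1{\sqrt{1-\delta^2}},$$
which is (16).

The number $J$ of Poisson points in $[1/t,1]$ has mean $\log t$. By Lemma 2, the sign is negative throughout this interval with probability
$$\mathbf Eq_J\ge c_\varepsilon\mathbf Ee^{-\varepsilon J}\ge c_\varepsilon t^{-\varepsilon}.$$
On this event $M_\infty\le-1+2/t$. For $t\le1/p$ we get $1+\delta M_\infty\le2p+2/t\le4/t$, which proves (17).

Finally, $K_\infty(p)$ is the integral of the decreasing tail in (17). Together with (3), this gives $c_\varepsilon p^{-1+\varepsilon}\le K_\infty(p)\le1/p$. □

By (17), the exponential tail of the (1+1)EA is replaced by one that decays more slowly than every power of $t$, up to $t=1/p$. After taking $\sigma\to0$ and then $n\to\infty$, the learned model has the same delay exponent as a model that always points away from the exit. The exponent cannot be improved, by (3).

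## 4. Conclusions and open problems

With constant mutation strength, the favorable one-step estimates of [4] cannot be turned into an asymptotic acceleration, either on the one-dimensional quadratic or in the escape from a trap as $\sigma\to0$. For single-exit traps the delay is a universal constant. As $p\to0$, its exponent is $1/2$ in dimension one and $1$ in the high-dimensional limit. An assessment of a surrogate should therefore measure how long its errors last, as well as how often they occur.

The escape results concern one trap, and the limits are taken in the order $\sigma\to0$, $n\to\infty$, $p\to0$. They do not cover step-size adaptation, or landscapes where screening changes which traps are visited. The exponent of $K_n(p)$ for fixed $n\ge2$ and the analogue of Theorem 1 in those dimensions remain open.
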